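# A Converse Small-Gain Theorem For Linear Systems With Arbitrarily Varying Delays in Finite-Dimensional Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines when a linear feedback loop is stable for all time-varying delays, the only restriction being $t-\tau(t)\to+\infty$. The plant is any strictly causal convolution system with finite-dimensional signals whose impulse response is a finite measure. The loop is stable for all such delays if and only if the minimum Input-to-Output Stability (IOS) gain of the plant is less than one in some norm. The infimum of this gain over all norms is an explicit spectral radius $\rho$. If the impulse response is an integrable function and $\rho>1$, smooth periodic delays already cause exponential growth. For finite-dimensional systems we obtain a converse Razumikhin theorem and the asymptotics of the worst decay rate for large delays. For such systems with rational data, $\rho$ can be approximated in randomized polynomial time, for any number of states and delays.

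## 1. Introduction

Small-gain theorems are a main tool of Input-to-State Stability (ISS) theory for interconnected systems and delay systems (see [5,14]). In [13], Karafyllis proved that the minimum IOS-gain of a strictly causal ISS linear system equals its minimum Output Asymptotic Gain (OAG), and that periodic inputs determine both. The purpose was to supply small-gain analysis with non-conservative gains. Even with exact gains, however, the small-gain condition is only sufficient for stability. It is natural to ask which property of the loop it characterizes.

Known converse results [9,15,16] let the uncertainty range over a whole ball of operators. A delay is much less powerful: it can only repeat past values of a signal, and it cannot scale them, rotate them or change their sign. For constant delays there are exact frequency-domain tests [7,11]. They are less demanding than the small-gain condition, and NP-hard when the number of delays is not fixed [24]. For arbitrarily varying delays the standard tool is Razumikhin's sufficient condition, which is a small-gain condition [23]. Exact criteria are known for positive systems [10,18] and for asynchronous iterations with scalar components [6]. Conditions based on contractive sets appear in [1,22]. To our knowledge, no exact criterion was available for the general system

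$$\dot x(t)=Ax(t)+\sum_{j=1}^m B_jx(t-\tau_j(t)), \tag{1.1}$$

even for $m=1$.

This paper gives such a criterion for all strictly causal convolution plants with finite-dimensional signals and an impulse response of finite total variation. Stability for all delays with $t-\tau_j(t)\to+\infty$ is equivalent to the small-gain condition in a suitable norm, and to an explicit inequality $\rho<1$ (Theorem 4.1). For integrable impulse responses, smooth periodic delays give the same threshold, except possibly at $\rho=1$ (Theorem 4.2). When $\rho<1$ we also find the exact worst-case gain of an external disturbance (Theorem 4.3). No bound on the rate of the delays is imposed anywhere.

For (1.1), this stability property is equivalent to the existence of a Razumikhin function (Theorem 5.1). For rational data, $\rho$ can be approximated by a randomized algorithm in time polynomial in the size of the data and the inverse relative accuracy (Theorem 5.3).

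The necessity proofs build on the idea in [13] of repeating a nearly worst input after the plant has forgotten its past. Here the plant must use stored output values to regenerate an entire convex body of output values. For a finite list of matrices, $\rho$ is, up to normalization, the known 1-radius, whose invariant convex bodies are due to Protasov [20]. Algorithms for it are given in [12,19]; we know of none with a fully polynomial guarantee for general matrices.

Section 2 introduces the notions used in the paper, and Section 3 gives an example. The main results are stated and proved in Section 4. Section 5 treats system (1.1), and Section 6 contains concluding remarks.

**Notation.**

* $\Re_+:=[0,+\infty)$, and $[x]$ is the integer part of $x$. The standard basis vectors are $e_i$. A prime denotes transposition.
* $|\cdot|$ is the Euclidean norm or the induced matrix norm, and $|\cdot|_1$ is the sum of the absolute values of all entries.
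* For a bounded non-empty set $F\subset\Re^p$, $h_F(\eta):=\sup_{v\in F}\eta'v$ is its support function.

## 2. Notions for Linear Systems With Delays

**Definition 2.1 (Plant):** *Let $\nu$ be a $\sigma$-finite Borel measure on $(0,+\infty)$ and let $G_1,\dots,G_m:(0,+\infty)\to\Re^{p\times p}$ be Borel and $\nu$-integrable. The plant with inputs $u_j(t)\in\Re^p$ and free response $f$ is*

$$y(t)=f(t)+\sum_{j=1}^m\int_{(0,t]}G_j(s)u_j(t-s)\,\nu(ds),\qquad t\ge0. \tag{2.1}$$

The absence of mass at $s=0$ is strict causality. Definition 2.1 covers:

1) Finite-dimensional plants, with $\nu$ the Lebesgue measure and $G_j(s)=C\exp(As)B_j$, where $A$ is Hurwitz.

2) Delay systems and PDEs with $G_j(s)=CS(s)B_j$, where $S$ is an exponentially stable $C_0$-semigroup and $C,B_j$ are bounded.

3) Difference equations, for which $\nu$ is a sum of point masses.

We close the loop by setting

$$u_j(t)=y(\theta_j(t)),\quad \theta_j(t):=t-\tau_j(t),\qquad y(t)=\varphi(t)\ \text{ for } t<0. \tag{2.2}$$

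All functions are Borel, $\tau_j\ge0$, and $f,\varphi$ are bounded. Choose $\ell>0$ with $\sum_j\int_{(0,\ell]}|G_j|d\nu<1$. The contraction principle on consecutive intervals of length $\ell$ gives a unique locally bounded solution.

**Definition 2.2 (Stability):** *The delays are admissible if $\theta_j(t)\to+\infty$ for all $j$. The loop (2.1), (2.2) is Delay-Independently Stable (DIS) if $y(t)\to0$ for all admissible delays, all $\varphi$, and all $f$ with $f(t)\to0$.*

Write $\omega=(j,s)$ and $G(\omega)=G_j(s)$. Integration in $\omega$ means summation over $j$ and $\nu$-integration over $s$.

**Definition 2.3 (Gains):** *Given a norm $\|\cdot\|$ on $\Re^p$, the minimum IOS-gain $\gamma$ is the supremum of $\|y(t)\|$ in (2.1) over all $t\ge0$ and all inputs with $\|u_j(\cdot)\|\le1$, when $f=0$. We also define*

$$a_k:=\int|G(\omega_1)\cdots G(\omega_k)|_1\,d\omega_1\cdots d\omega_k,\qquad \rho:=\lim_{k\to\infty}a_k^{1/k}=\inf_{k\geq 1}a_k^{1/k}. \tag{2.3}$$

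**Remark 2.4:** **(i)** The limit exists and equals the infimum because $a_{k+l}\le a_ka_l$.

**(ii)** For a continuous, positively homogeneous function $N$ on $\Re^p$, put

$$(\mathcal LN)(\eta):=\int N(G(\omega)'\eta)\,d\omega .$$

The operator $\mathcal L$ is linear and monotone, and it maps seminorms to seminorms. With $N_0=|\cdot|_1$ we have $a_k=\sum_i(\mathcal L^kN_0)(e_i)$.

**(iii)** Let $N$ be the dual norm of $\|\cdot\|$. Maximizing $\eta'y(t)$ pointwise under the integral in (2.1) gives

$$\gamma=\max_{\eta\ne0}\frac{(\mathcal LN)(\eta)}{N(\eta)}. \tag{2.4}$$

**(iv)** The objects $a_k,\rho,\mathcal L$ make sense for any *family*, by which we mean an integrable square-matrix function on a $\sigma$-finite measure space. A finite list of matrices is a family with the counting measure.

## 3. Motivating Example

Let $R$ be the rotation of the plane by $\pi/3$, let $\mu>0$, and consider

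$$\dot x(t)=-x(t)+\mu Rx(t-\tau_1(t))+\mu e_1e_1'x(t-\tau_2(t)). \tag{3.1}$$

By (2.4), the minimum gain in the Euclidean norm is $2\mu$. Small-gain analysis with this exact gain proves stability for $\mu<0.5$.

For constant delays, (3.1) is exponentially stable whenever $\mu\le0.6$. Indeed, a characteristic root $s$ with $\operatorname{Re}s\ge0$ would give numbers $z_j=\mu\exp(-s\tau_j)/(s+1)$ with $|z_j|\le0.6$ and $1-z_1+z_1^2=z_2(1-z_1/2)$. On the circle $|z|=0.6$, with $c=\cos(\arg z)$,

$$|1-z+z^2|^2-0.36\,|1-z/2|^2=1.44c^2-1.416c+0.3772>0 .$$

The maximum principle for $(1-z/2)/(1-z+z^2)$ therefore excludes such a root.

Neither number is the threshold for time-varying delays. Section 5.4 shows that the threshold is the real root $\mu^*\approx0.567$ of $3\mu^3+\mu^2+2\mu=2$. Below $\mu^*$ a change of norm makes the small-gain argument work. Above $\mu^*$ there are smooth periodic delays that destabilize (3.1).

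## 4. Main Results

**Theorem 4.1:** *The number $\rho$ is the infimum of the minimum IOS-gain over all norms on $\Re^p$. Moreover, the following statements are equivalent.*

*(a) The loop (2.1), (2.2) is DIS.*

*(b) $y(t)\to0$ whenever the delays are admissible and $C^\infty$, $f=0$, and $\varphi$ is continuous with compact support in $(-1,0)$.*

*(c) $\rho<1$.*

*(d) The minimum IOS-gain is less than one in some norm.*

The delays in Theorem 4.1 may be unbounded. The next result shows that bounded delays give the same threshold.

**Theorem 4.2:** *Suppose that $\nu$ is the Lebesgue measure and $\rho>1$. Then there exist $C^\infty$ delays with a common period, and bounded $\varphi,f$ with $f(t)\to0$, such that $\limsup_{t\to+\infty}t^{-1}\ln|y(t)|>0$.*

The third result concerns an external input $d$ with $|d(t)|\le1$, which acts through a $\nu$-integrable matrix function $g$:

$$f(t)=\int_{(0,t]}g(s)d(t-s)\,\nu(ds),\qquad h_0(\eta):=\int|g(s)'\eta|\,\nu(ds). \tag{4.1}$$

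**Theorem 4.3:** *Suppose that $\rho<1$, $\varphi=0$ and (4.1) holds. Let $H:=\sum_{k\ge0}\mathcal L^kh_0$. Then $\eta'y(t)\le H(\eta)$ for all $t,\eta,d$ and all delays. Moreover, there exist one input $d$ and one choice of admissible $C^\infty$ delays such that $\limsup_{t\to+\infty}\eta'y(t)=H(\eta)$ for every $\eta$.*

Thus, in the worst case over the delays, the minimum IOS-gain and the minimum OAG from $d$ to $y$ in the Euclidean norms both equal $\max_{|\eta|=1}H(\eta)$.

**Remark 4.4 (Networks):** Let $y=(y_1,\dots,y_q)$, and let $y_l$ act on $y_i$ through a kernel $G_{il}$ and a delay of its own. This is (2.1) with kernels $E_iG_{il}E_l'$, where $E_i$ is the injection of the $i$-th block. *The network is DIS if and only if the blocks admit norms in which every subsystem has minimum IOS-gain less than one*, its input being measured by the maximum of the block norms.

For sufficiency, use the maximum of the block norms in (d). For necessity, take a norm with $\mathcal LN\le\gamma N$, $\gamma<1$, and put $N_i(\eta)=N(E_i\eta)$. Then $\sum_l\int N_l(G_{il}'\eta)d\nu\le\gamma N_i(\eta)$, so the duals of the $N_i$ are the required norms.

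If all blocks are scalar, $\rho$ is the spectral radius of the matrix $(\int|G_{il}|d\nu)$. This is the form of the conditions in [6,15].

The proofs use three lemmas. Part (ii) of the first is a version of the invariant body theorem of [20].

**Lemma 4.5:** *For every family the following hold.*

*(i) $\rho$ is the infimum of all $\lambda$ such that $\mathcal LN\le\lambda N$ for some norm $N$.*

*(ii) If $\rho>0$, there is a compact convex set $K=-K\ne\{0\}$ with $\mathcal Lh_K=\rho h_K$. Its linear span $Y$ is invariant under almost every $G(\omega)$.*

**Proof:** If $\mathcal LN\le\lambda N$ for a norm $N$, then $a_k=O(\lambda^k)$, so $\rho\le\lambda$. Conversely, for $\lambda>\rho$ the series $N_\lambda=\sum_{k\ge0}\lambda^{-k}\mathcal L^kN_0$ defines a norm, and

$$\mathcal LN_\lambda=\lambda(N_\lambda-N_0). \tag{4.2}$$

This proves (i).

Since $a_k\ge\rho^k$, the numbers $c_\lambda=\sum_iN_\lambda(e_i)$ tend to $+\infty$ as $\lambda\downarrow\rho>0$. The seminorms $N_\lambda/c_\lambda$ are bounded by $N_0$. Hence a subsequence converges to a seminorm $N$ with $\sum_iN(e_i)=1$, and (4.2) gives $\mathcal LN=\rho N$. Write $N=h_K$. The kernel of $N$ is $Y^\perp$. For $\eta\in Y^\perp$ we get $\int N(G'\eta)d\omega=0$, so $G'\eta\in Y^\perp$ almost everywhere. This proves the invariance of $Y$. ◁

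The second lemma describes what the loop can produce from stored values.

**Lemma 4.6:** *Let $f$ be given by (4.1), where $g=0$ is allowed. Suppose that $d$ and the delays have been chosen on $[0,b)$, where $b\ge0$. Let $a<b$, let $F\subseteq y([a,b])$ be finite and non-empty, and let $\varepsilon>0$. Then $d$ and the delays can be extended up to a time $b^+\ge b+1$ so that:*

*(i) $\theta_j\in C^\infty([b,b^+];[a,b])$, with $\theta_j=a$ near $b$ and $\theta_j=b$ near $b^+$;*

*(ii) some finite set $F^+\subseteq y([b,b^+])$ satisfies*

$$h_{F^+}(\eta)\ge h_0(\eta)+(\mathcal Lh_F)(\eta)-\varepsilon|\eta|\quad\text{for all }\eta. \tag{4.3}$$

**Proof:** Let $Z$ be the set of all vectors

$$w=\int g(s)e(s)\,\nu(ds)+\int G(\omega)v(\omega)\,d\omega,$$

where $e,v$ are Borel, $|e|\le1$ and $v(\omega)\in F$. This set is bounded, and pointwise maximization gives $h_Z=h_0+\mathcal Lh_F$. Take a finite $\varepsilon/2$-net of $Z$. It suffices to bring $y$ within $\varepsilon/2$ of each point of the net in turn.

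Let $w$ be the next point and $t_0\ge b$ the current time. Let $c\ge1$ bound $|y|$ on $(-\infty,b]$. Then $c$ bounds all past inputs and all inputs used below. Choose $T\ge1$ with

$$\int_{[T,+\infty)}\Big(|g|+\sum_j|G_j|\Big)d\nu\le\frac{\varepsilon}{8c}.$$

Put $t_1=t_0+T$ and $d(t_1-s)=e(s)$ for $0<s\le T$.

Write $v(j,s)=y(\sigma_j(s))$, where $\sigma_j$ is Borel and takes finitely many values in $[a,b]$. By inner regularity, the level sets of the $\sigma_j$ in $(0,T)$ contain compact subsets that miss at most $\varepsilon/(8c)$ of the measures $|G_j|d\nu$ in total. For fixed $j$ these compact sets are disjoint. Hence there is a smooth $\theta_j:[t_0,t_1]\to[a,b]$ with $\theta_j(t_1-s)=\sigma_j(s)$ on them, and with any prescribed constant values in $[a,b]$ near $t_0$ and $t_1$. We prescribe $a$ at the start of the first interval and $b$ at all other endpoints.

The integrands that define $y(t_1)$ and $w$ differ only on the omitted sets and for $s\ge T$. Therefore $|y(t_1)-w|\le2c\cdot2\varepsilon/(8c)=\varepsilon/2$. ◁

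The third lemma regenerates the stored values exactly.

**Lemma 4.7:** *Let $\nu$ be the Lebesgue measure and $0<\lambda<\rho$. If $\lambda<1$, assume that $\int\exp(\sigma s)|G|d\omega<+\infty$ for some $\sigma>0$. Then there is $T_0>0$ with the following property. For every $T\ge T_0$ there exist $T$-periodic Borel delays with values in $[0,T+T_0]$ and a continuous $y:\Re\to\Re^p$, $y\not\equiv0$, such that $y(t+T)=\lambda y(t)$ and*

$$y(t)=\sum_j\int_0^{+\infty}G_j(s)\,y(\theta_j(t-s))\,ds,\qquad t\in\Re. \tag{4.4}$$

**Proof:** Put $\sigma=0$ if $\lambda\ge1$, and let $\bar\lambda=\max(1,1/\lambda)$. Take $K,Y$ from Lemma 4.5 and put $N=h_K$, which is a norm on $Y$. Choose $c\in(0,1)$ and $\varepsilon>0$ with $c(\rho-\varepsilon)-\bar\lambda\varepsilon\ge\lambda$. Choose $F=\{v_1,\dots,v_q\}\subset K$ with $h_F\ge cN$, and $\ell>0$ with

$$\sum_j\int_\ell^{+\infty}\exp(\sigma s)N(G_j(s)'\eta)\,ds\le\varepsilon N(\eta),\qquad\eta\in Y.$$

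Finally, choose $T_0\ge q\ell$ with $\exp(-\sigma T_0)\le\lambda$. Let $T\ge T_0$ and $t_i=T-(i-1)\ell$ for $i=1,\dots,q$.

Extend arbitrary Borel inputs $u_j:[0,T)\to F$ to $\Re$ by $u_j(t+T)=\lambda u_j(t)$. Then

$$u_j(t-s)\in\bar\lambda\exp(\sigma s)K\qquad\text{for }t\in[0,T],\ s>0. \tag{4.5}$$

Hence $y(t)=\sum_j\int_0^{+\infty}G_j(s)u_j(t-s)ds$ is well defined, continuous and $Y$-valued, and it satisfies $y(t+T)=\lambda y(t)$.

The vector $(y(t_1),\dots,y(t_q))$ has the form $\sum_j\int_0^T\Psi_j(t)u_j(t)dt$ with integrable $\Psi_j$. By Lyapunov's convexity theorem, the set $Z\subset Y^q$ of all such vectors is compact and convex.

Given $\eta_1,\dots,\eta_q\in Y$, let $u_j(t_i-s)$ maximize $\eta_i'G_j(s)v$ over $v\in F$ for $0<s\le\ell$. These choices concern disjoint time intervals. By (4.5) and $\mathcal LN=\rho N$,

$$\eta_i'y(t_i)\ge c(\rho-\varepsilon)N(\eta_i)-\bar\lambda\varepsilon N(\eta_i)\ge\lambda\eta_i'v_i\qquad(i=1,\dots,q).$$

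So no hyperplane strictly separates $(\lambda v_1,\dots,\lambda v_q)$ from $Z$, and this point belongs to $Z$.

For the corresponding inputs, $y(t_i-T)=v_i$. For $t\in[0,T)$ set $\theta_j(t)=t_i-T$ when $u_j(t)=v_i$, and extend by $\theta_j(t+T)=\theta_j(t)+T$. Then $u_j=y\circ\theta_j$ on $\Re$ and $0\le\tau_j\le T+T_0$. ◁

**Proof of Theorem 4.1:** The first assertion and (c)⇔(d) follow from (2.4) and Lemma 4.5. Clearly (a) implies (b).

(d)⇒(a). The number $M=\sup_{[0,T]}\|y\|$ satisfies $M\le\sup\|f\|+\gamma\max(M,\sup\|\varphi\|)$. Hence

$$\sup_{t\ge0}\|y(t)\|\le\max\Big(\sup\|\varphi\|,\ \frac{\sup\|f\|}{1-\gamma}\Big). \tag{4.6}$$

Let $L=\limsup_{t\to+\infty}\|y(t)\|$. Admissibility gives $\limsup\|u_j(t)\|\le L$. The contribution to $y(t)$ of the inputs on any fixed bounded interval tends to zero. Therefore $L\le\gamma L$, and $L=0$.

(b)⇒(c). Suppose that $\rho\ge1$. Take $K,Y$ from Lemma 4.5, and put $c_k=1+1/(k+1)$, $t_{-1}=-1$, $t_0=0$ and $g=0$. Choose a $Y$-valued $\varphi$ as in (b) whose range contains a finite set $F_0$ with $h_{F_0}\ge c_0h_K$. Since $Y$ is invariant, $y$ is $Y$-valued for all delays.

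Suppose that the delays are defined up to $t_k$ and that a finite set $F_k\subseteq y([t_{k-1},t_k])$ satisfies $h_{F_k}\ge c_kh_K$. Lemma 4.6 gives $t_{k+1}$ and $F_{k+1}$ with

$$h_{F_{k+1}}(\eta)\ge c_k\rho\,h_K(\eta)-\varepsilon|\eta| .$$

For small $\varepsilon$ the right side is at least $c_{k+1}h_K(\eta)$ for $\eta\in Y$. Since $F_{k+1}$ and $K$ lie in $Y$, the inequality $h_{F_{k+1}}\ge c_{k+1}h_K$ holds everywhere.

The pieces of $\theta_j$ join smoothly, and $t_{k-1}\le\theta_j\le t_k$ on $[t_k,t_{k+1}]$. Thus the delays are admissible and $C^\infty$. But $|y|$ reaches at least $\max_{v\in K}|v|>0$ on every interval $[t_k,t_{k+1}]$. This contradicts (b). ◁

**Proof of Theorem 4.2:** Apply Lemma 4.7 with $1<\lambda<\rho$. It remains to make the delays smooth. On the space of continuous $T$-periodic $\mathbb C^p$-valued functions define, for $\operatorname{Re}z>0$,

$$(Q(z)\psi)(t)=\sum_j\int_0^{+\infty}G_j(s)\exp\big(-zs-z\tau_j(t-s)\big)\,\psi(\theta_j(t-s))\,ds .$$

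The function $\exp(zt)\psi(t)$ solves (4.4) exactly when $Q(z)\psi=\psi$. Thus $I-Q(z_0)$ is not invertible for $z_0=T^{-1}\ln\lambda>0$.

Convolution with an integrable kernel maps bounded sets to equicontinuous sets, so $Q(z)$ is compact. It is analytic in $z$ and tends to zero as $\operatorname{Re}z\to+\infty$. By the analytic Fredholm theorem, there is a closed disc $\Delta\subset\{\operatorname{Re}z>0\}$ centered at $z_0$ such that $(I-Q(z))^{-1}$ exists on $\partial\Delta$, with norm at most some $M$.

As in Lemma 4.6, there are smooth $T$-periodic delays $\tilde\tau_j\ge0$ that agree with $\tau_j$ outside a set of arbitrarily small measure per period. Since the $G_j$ are integrable, we can arrange that the corresponding operators satisfy $\|\tilde Q(z)-Q(z)\|\le1/(4M)$ on $\Delta$. Then $\|(I-\tilde Q(z))^{-1}\|\le2M$ on $\partial\Delta$.

If $I-\tilde Q(z)$ were invertible throughout $\Delta$, the maximum principle would give the same bound at $z_0$, and $I-Q(z_0)$ would be invertible. Hence $\tilde Q(z)\psi=\psi$ for some $z\in\Delta$ and $\psi\ne0$.

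The real or the imaginary part of $\exp(zt)\psi(t)$ is a solution $y$ of (4.4), for the smooth delays, with positive exponential growth rate. It solves (2.1), (2.2) with the bounded history $\varphi=y|_{(-\infty,0)}$ and with $f(t)=\sum_j\int_t^{+\infty}G_j(s)u_j(t-s)ds$, which tends to zero. ◁

**Proof of Theorem 4.3:** Take a norm $N\ge|\cdot|$ with $\mathcal LN\le\gamma N$, $\gamma<1$. The series for $H$ converges, and $H=h_0+\mathcal LH$. The closed set $K^*=\{v:\eta'v\le H(\eta)\text{ for all }\eta\}$ contains $0$. By the last identity, inputs with values in $K^*$ produce outputs with values in $K^*$. So the successive approximations to $y$, started from zero, stay in $K^*$. This proves the upper bound.

Now apply Lemma 4.6 repeatedly as in the proof of Theorem 4.1, with $F_0=\{0\}$ and $\varepsilon=2^{-k}$. If $H-h_{F_k}\le\alpha_kN$, then (4.3) gives

$$H-h_{F_{k+1}}\le\mathcal L(H-h_{F_k})+2^{-k}N\le(\gamma\alpha_k+2^{-k})N .$$

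Hence $h_{F_k}\to H$. Since $F_k\subseteq y([t_{k-1},t_k])$ and $t_k\to+\infty$, the proof is complete. ◁

## 5. Applications to Finite-Dimensional Systems

We now consider (1.1) with $x(t)\in\Re^n$ and bounded continuous initial histories. When $A$ is Hurwitz, (1.1) is the loop with $y=x$, $G_j(s)=\exp(As)B_j$ and $f(t)=\exp(At)x(0)$.

Let $\mathcal L_\alpha$ be the operator of the kernels $\exp(\alpha s)G_j(s)$. These kernels converge to $G_j$ in $L^1$ as $\alpha\to0$. By Lemma 4.5, for every $\lambda>\rho$ there are a norm $N$ and numbers $\alpha>0$, $\gamma<\lambda$ such that

$$A+\alpha I\text{ is Hurwitz and }\mathcal L_\alpha N\le\gamma N. \tag{5.1}$$

*5.1. A Converse Razumikhin Theorem*

**Theorem 5.1:** *For arbitrary real matrices $A,B_1,\dots,B_m$ the following are equivalent.*

*(a) All solutions of (1.1) tend to zero, for all admissible delays.*

*(b) $A$ is Hurwitz and $\rho<1$.*

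*(c) There exist $\alpha>0$, $\vartheta>1$ and a norm $V$, of class $C^1$ on $\Re^n\setminus\{0\}$, such that for $x\ne0$*

$$\max_jV(u_j)\le\vartheta V(x)\ \Longrightarrow\ \nabla V(x)\Big(Ax+\sum_jB_ju_j\Big)\le-\alpha V(x).$$

**Proof:** Suppose that $w^*A=\zeta w^*$ with $w\ne0$ and $\operatorname{Re}\zeta\ge0$. Put $\xi=w^*x$, and take $\xi(0)\ne0$ and $t_0=0$. While $\theta_j(t)=t_k$ for all $j$, we have $\dot\xi=\zeta\xi+\text{const}$. Every solution of this equation is constant, periodic or unbounded in forward time. So we can end this phase at a time $t_{k+1}\ge t_k+1$ with $|\xi(t_{k+1})|\ge|\xi(t_k)|$, and (a) fails. Thus (a) forces $A$ to be Hurwitz, and (a)⇔(b) follows from Theorem 4.1.

Assume (c). Taking $u_j=0$ shows that $A$ is Hurwitz. If $x(0)=0$ and $V(u_j(t))\le1$, then $V(x(t))$ cannot exceed $1/\vartheta$. Hence $\rho\le1/\vartheta<1$.

Assume (b), and take (5.1) with $\lambda=1$. Put $\tilde A=A+\alpha I$ and

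$$W(\eta)=\int_0^{+\infty}\Big(\sum_jN(B_j'\exp(\tilde A's)\eta)+\varepsilon|\exp(\tilde A's)\eta|\Big)ds .$$

For small $\varepsilon>0$ there is $\vartheta>1$ with $\vartheta W\le N$. The Euclidean term makes the norm $W$ strictly convex, so its dual norm $V$ is $C^1$ away from zero.

Let $x\ne0$ and $\eta=\nabla V(x)'$. Then $\eta'\exp(\tilde At)x\le W(\exp(\tilde A't)\eta)V(x)$, with equality at $t=0$. Differentiation at $t=0$ gives

$$\eta'\tilde Ax\le-V(x)\sum_jN(B_j'\eta).$$

If $V(u_j)\le\vartheta V(x)$, then $\eta'B_ju_j\le W(B_j'\eta)V(u_j)\le N(B_j'\eta)V(x)$. Adding these inequalities proves (c). ◁

*5.2. The Decay Rate for Large Delays*

Let $\Lambda(r)$ be the supremum of $\limsup_{t\to+\infty}t^{-1}\ln|x(t)|$ over all solutions of (1.1) with Borel delays in $[0,r]$.

**Theorem 5.2:** *If $A$ is Hurwitz and $0<\rho<1$, then $\lim_{r\to+\infty}r\Lambda(r)=\ln\rho$.*

**Proof:** For $0<\lambda<\rho$ and large $r$, Lemma 4.7 with $T=r-T_0$ gives $\Lambda(r)\ge(\ln\lambda)/(r-T_0)$.

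For $\rho<\lambda<1$ take (5.1), and let $r$ be so large that $\beta:=-r^{-1}\ln\lambda\le\alpha$. The function $z(t)=\exp(\beta t)x(t)$ is the output of the plant with matrix $A+\beta I$ and inputs $\exp(\beta\tau_j(t))z(\theta_j(t))$. In the dual norm of $N$ this plant has gain at most $\gamma$, and $\exp(\beta\tau_j)\le1/\lambda$. Since $\gamma/\lambda<1$, the argument for (4.6) shows that $z$ is bounded. Hence $r\Lambda(r)\le\ln\lambda$. ◁

*5.3. Approximation in Polynomial Time*

**Theorem 5.3:** *There is a randomized algorithm which, given a rational Hurwitz matrix $A$, rational matrices $B_1,\dots,B_m$ and rational $\varepsilon,\delta\in(0,1)$, returns $\hat\rho$ such that*

$$|\hat\rho-\rho|\le\varepsilon\rho+\delta$$

*with probability at least $2/3$. Its running time is polynomial in $1/\varepsilon$ and in the total bit length of the data. In particular, it is polynomial in $n$, $m$ and $\ln(1/\delta)$.*

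We need a rate of convergence in (2.3), and a way to evaluate $a_k$ without forming exponentially many products. The rate follows from the fact that nearly optimal norms can be chosen with controlled condition number.

**Lemma 5.4:** *Let $G$ be a family of $n\times n$ matrices with $\int|G|d\omega\le a$. Let $0<\delta\le a$ and $\kappa=(4n^2a/\delta)^{2n}$. Then there is a norm $N$ with $|\eta|\le N(\eta)\le\kappa|\eta|$ and $\mathcal LN\le(\rho+\delta)N$.*

**Proof:** Put $R=4n^2a/\delta$ and $\lambda=\rho+\delta/2$. Since $\rho\le a$, we have $\lambda\le2a$. Take a norm $P$ with $\mathcal LP\le\lambda P$. By John's ellipsoid theorem, in suitable orthonormal coordinates,

$$|D\eta|\le P(\eta)\le\sqrt n\,|D\eta|,\qquad D=\operatorname{diag}(d_1,\dots,d_n),\quad d_1\ge\dots\ge d_n>0 .$$

Cut the index set into consecutive blocks at every $i$ with $d_i>R^2d_{i+1}$. Let $\Pi_b,\Pi_{<b},\Pi_{>b}$ be the projections on block $b$, on the earlier blocks and on the later blocks. Define the seminorms

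$$P_b(\eta)=\min\{P(\Pi_b\eta+\zeta):\ \zeta=\Pi_{<b}\zeta\}.$$

They satisfy $|D\Pi_b\eta|\le P_b(\eta)\le\sqrt n|D\Pi_b\eta|$.

Multiply the entries of $D$ in block $b$ by a weight $w_b>0$. Choose the weights so that the resulting matrix $\tilde D$ has $\tilde d_n=1$ and $\tilde d_i=R\tilde d_{i+1}$ at every cut. Then $w_b\le w_{b+1}/R$. Put $N=\sum_bw_bP_b$. We have

$$|\eta|\le|\tilde D\eta|\le N(\eta)\le n|\tilde D\eta|\le nR^{2n-2}|\eta|\le\kappa|\eta| .$$

Since $N(\eta)=\sum_bN(\Pi_b\eta)$ and $\mathcal LN$ is subadditive, it suffices to estimate $\mathcal LN(\eta)$ for $\eta=\Pi_b\eta$. Write $M=G(\omega)'$ and consider the terms $w_cP_c(M\eta)$.

*Case $c<b$.* Here $w_cP_c(M\eta)\le\sqrt n\,w_bP(M\eta)/R$, and $P(\eta)\le\sqrt nP_b(\eta)$. The integral is at most $(n\lambda/R)N(\eta)$.

*Case $c>b$.* Here $w_cP_c(M\eta)\le\sqrt n|\tilde D\Pi_cM\eta|\le\sqrt n|M||\tilde D\eta|/R$. The integral is at most $(\sqrt n\,a/R)N(\eta)$.

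*Case $c=b$.* Let $\xi=\eta+\zeta$ attain the minimum in $P_b(\eta)$. We have

$$\Pi_bM\eta+\Pi_{<b}M\xi=M\xi-\Pi_{>b}M\xi-\Pi_bM\zeta .$$

Each of the last two terms crosses a cut, so

$$P_b(M\eta)\le P(M\xi)+2\sqrt n\,|M||D\xi|/R^2 .$$

As $|D\xi|\le P(\xi)=P_b(\eta)$, the integral of $w_bP_b(M\eta)$ is at most $(\lambda+2\sqrt n\,a/R^2)N(\eta)$.

There are at most $n$ blocks. Summing gives $\mathcal LN(\eta)\le(\lambda+2n^2a/R)N(\eta)=(\rho+\delta)N(\eta)$. ◁

Lemma 5.4 has two consequences. First,

$$\rho^k\le a_k\le n^2\kappa(\rho+\delta)^k. \tag{5.2}$$

Second, let $G,\tilde G$ be families on the same space, both with integral of the norm at most $a$. Testing each family with the norm that Lemma 5.4 gives for the other, we obtain

$$\int|G-\tilde G|\,d\omega\le\delta/\kappa\ \Longrightarrow\ |\rho(G)-\rho(\tilde G)|\le2\delta. \tag{5.3}$$

We call a family $\tilde G$, possibly on another space, *$\beta$-close* to $G$ if

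$$(1-\beta)\int|\eta'G\xi|\le\int|\eta'\tilde G\xi|\le(1+\beta)\int|\eta'G\xi|\quad\text{for all }\eta,\xi\in\Re^n .$$

Each entry of a product has the form $\eta'G\xi$ in any one of its factors. Replacing the factors one at a time gives

$$(1-\beta)^ka_k(G)\le a_k(\tilde G)\le(1+\beta)^ka_k(G). \tag{5.4}$$

Close families are produced by sampling. The following argument is standard for subspaces of $L^1$ (see [21], and [8] for algorithms).

**Lemma 5.5:** *Let $E$ be a normed space of dimension at most $D\ge1$. Let $X$ be a random linear functional on $E$ with $\mathbb E|X\psi|\le\|\psi\|$ and $|X\psi|\le S\|\psi\|$ for all $\psi$. Let $0<\beta<1$, and let $X_1,\dots,X_q$ be independent copies of $X$, where $q\ge160SD\beta^{-3}$. Then, with probability at least $1-\beta$,*

$$\Big|\frac1q\sum_l|X_l\psi|-\mathbb E|X\psi|\Big|\le\beta\|\psi\|\quad\text{for all }\psi\in E .$$

**Proof:** The unit sphere has a $\beta/4$-net with at most $(9/\beta)^D$ points. At each of them $|X\psi|$ has variance at most $S$. By Bernstein's inequality, the deviation there exceeds $\beta/4$ with probability at most $2\exp(-q\beta^2/(48S))$. These probabilities sum to at most $\beta$.

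Suppose that no deviation on the net exceeds $\beta/4$. The maximum $M$ of the empirical mean on the sphere satisfies $M\le1+\beta/4+M\beta/4$, so $M\le2$. Hence the deviation on the sphere is at most $\beta/4+3\beta/4$. ◁

**Proof of Theorem 5.3:** Solving $A'P+PA=-I$ in rational arithmetic gives an integer $\Theta$ of polynomial bit length such that

$$|A|\le\Theta,\qquad\sum_j|B_j|\le\Theta,\qquad|\exp(As)|\le\Theta\exp(-s/\Theta).$$

Then $a_1\le n^2\Theta^3$. Put $a=3n^2\Theta^3$, $\varepsilon_0=\varepsilon/20$, $\delta_0=\delta/20$ and $\kappa=(4n^2a/\delta_0)^{2n}$. Let $k=2^r$ be the least power of two with $(1+\varepsilon_0)^k\ge n^2\kappa$, and put $\beta=\varepsilon_0/(2r+1)$. Using the bounds above, choose an integer $J$ so that the integral of $|G|$ over $s\notin[2^{-J},2^J)$ is at most $\delta_0/(2\kappa)$. The numbers $\ln\kappa$, $k$, $1/\beta$ and $J$ are polynomially bounded.

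*Step 1: Reduction to a finite list.* Let $E$ be the span of the entries of $\exp(As)$, with the norm of $L^1(0,+\infty)$. It is shift-invariant and has dimension at most $n$. We claim that

$$|\psi(s)|\le n\|\psi\|/s,\qquad\psi\in E,\ s>0 \tag{5.5}$$

(compare [4]). Take an Auerbach basis $(\psi_i)$ of $E$ for the norm of $L^1(0,s)$, that is, a basis of unit vectors whose coordinate functionals have norm one. Some $t\in[0,s]$ satisfies $\sum_i|\psi_i(t)|\le n/s$. Hence $|\psi(t)|\le(n/s)\int_0^s|\psi|$ for all $\psi\in E$. Applying this to $\psi(\cdot+s-t)$ proves (5.5).

Draw $i$ uniformly from $\{-J,\dots,J-1\}$, and then $s$ uniformly from $[2^i,2^{i+1})$. The density satisfies $\pi(s)\ge1/(2Js)$ on its support. By (5.5), Lemma 5.5 applies to $X\psi=\psi(s)/\pi(s)$ with $S=2Jn$ and $D=n$. Take the required number $q$ of samples $s_l$.

Consider the family consisting of the matrices $\exp(As_l)B_j/(q\pi(s_l))$ and of the restriction of $G$ to $s\notin[2^{-J},2^J)$. With probability at least $1-\beta$ it is $\beta$-close to $G$. In that case the integral of its norm is at most $2n^2\Theta^3$.

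Delete the second part of this family, and round the sampled matrices to rational ones with total error at most $\delta_0/(2\kappa)$. This needs only polynomially many bits of each $s_l$. The exponentials are computed by a Taylor polynomial followed by polynomially many squarings. Each squaring multiplies the error by at most $3\Theta$, so polynomial precision suffices. By (5.3) and (5.4), the resulting list $\mathcal M_0$ satisfies

$$|\rho(\mathcal M_0)-\rho|\le\beta\rho+2\delta_0. \tag{5.6}$$

*Step 2: Shortening a list.* Fix a polynomially bounded integer $C\ge320n^4\beta^{-3}$ such that $\mathcal M_0$ has at most $C^3$ elements. Pad $\mathcal M_0$ with zero matrices to length $C^3$.

Given a rational list $M_1,\dots,M_Q$, where $Q$ is a perfect square, let $E\subseteq\Re^Q$ consist of the vectors $\psi=(\operatorname{tr}(UM_l))_l$, $U\in\Re^{n\times n}$, with the norm $|\cdot|_1$. Compute the diagonal entries $p_l$ of the orthogonal projector on $E$. Then $\sum_lp_l\le n^2$ and $|\psi_l|\le\sqrt{p_l}\,|\psi|_1$.

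Choose $l$ with probability $\pi_l$ proportional to the integer $1+[Qp_l]$. This integer is at least $\sqrt{Qp_l}$, and these integers sum to at most $2n^2Q$. Therefore

$$|\psi_l|/\pi_l\le2n^2\sqrt Q\,|\psi|_1 .$$

By Lemma 5.5, $q=C\sqrt Q$ independent samples $M_l/(q\pi_l)$ form a $\beta$-close list with probability at least $1-\beta$.

*Step 3: Repeated squaring.* Given $\mathcal M_i$ of length $C^3$, form the $C^6$ ordered products of two of its elements. The quantity $a_l$ of this list equals $a_{2l}(\mathcal M_i)$. Apply Step 2 twice. The length drops to $C^4$ and then to $C^3$. Call the result $\mathcal M_{i+1}$.

All $2r+1$ samplings succeed with probability at least $19/20$. In that case, by (5.4), the ratio $a_{k/2^{i+1}}(\mathcal M_{i+1})/a_{k/2^i}(\mathcal M_i)$ lies between $(1-\beta)^{k/2^i}$ and $(1+\beta)^{k/2^i}$, unless both terms vanish. Multiplying over $i=0,\dots,r-1$ and using (5.2), we get

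$$(1-\beta)^2\rho(\mathcal M_0)\le a_1(\mathcal M_r)^{1/k}\le(1+\beta)^2(1+\varepsilon_0)\big(\rho(\mathcal M_0)+\delta_0\big).$$

With (5.6), this gives $|a_1(\mathcal M_r)^{1/k}-\rho|\le\varepsilon\rho+\delta/2$. The algorithm returns this root to accuracy $\delta/2$.

Every matrix formed is a product of at most $k$ elements of $\mathcal M_0$ and at most $2k$ sampling weights. Each weight is a ratio of polynomially bounded integers. Thus all computations in Steps 2 and 3 have polynomial bit complexity. The discrete distributions are sampled by rejection with polynomially many coin flips, at an additional failure probability below $1/20$. ◁

*5.4. A Class With an Explicit Criterion*

Let $A=-I$, so that $\rho$ is the radius of the list $B_1,\dots,B_m$. Suppose that $B_m=bc'\ne0$ and that the list $B_1,\dots,B_{m-1}$ has radius $\rho_0<1$. Let $B_w$ denote the product along a word $w$ in the letters $1,\dots,m-1$, including the empty word, and put

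$$\Phi(z)=\sum_wz^{|w|+1}|c'B_wb| .$$

Split each product in (2.3) at the occurrences of $B_m$. For $z>0$ with $z\rho_0<1$, this shows that $\sum_ka_kz^k$ converges exactly when $\sum_l\Phi(z)^l$ does. The radius of convergence of the first series is $1/\rho$. Hence

$$\operatorname{sign}(\rho-1)=\operatorname{sign}(\Phi(1)-1). \tag{5.7}$$

For (3.1) with $\mu<1$,

$$\Phi(1)=\sum_{l\ge0}\mu^{l+1}|\cos(l\pi/3)|=\frac{2\mu+\mu^2+\mu^3}{2(1-\mu^3)} .$$

This gives the threshold announced in Section 3.

Formula (5.7) also shows that no algorithm decides whether $\rho\le1$ for rational data, already for $A=-I$ and $m=3$. The argument combines ideas of [3,17]. By [2], it is undecidable, for rational $B_1,B_2,b,c$, whether $c'B_wb\ge0$ for all $w$. Scale the matrices so that $|B_1|+|B_2|<1$, and compute

$$S=\sum_wc'B_wb=c'(I-B_1-B_2)^{-1}b .$$

If $S\le0$, the question is whether all terms vanish, which linear algebra decides. If $S>0$, put $B_3=bc'/S$. Then $\Phi(1)=S^{-1}\sum_w|c'B_wb|$, so $\rho\le1$ holds exactly when all terms are non-negative.

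## 6. Concluding Remarks

For the linear plants of Definition 2.1, the small-gain condition with the minimum IOS-gain and a freely chosen norm is exactly the condition for stability under all admissible time-varying delays. For finite-dimensional systems Razumikhin's method is exact as well, and for rational data the threshold can be approximated in randomized polynomial time.

Three questions remain. The delays constructed here may read stored values out of order, so the results give only sufficient conditions under a constraint such as $\dot\tau_j\le1$. The case $\rho=1$ is not settled for bounded delays. Finally, we do not know whether the algorithm of Theorem 5.3 can be made deterministic.
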